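# Approximating Small Decision Trees with Small Maximum Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a smallest decision tree (DT) is fixed-parameter tractable in the optimal size $\mathrm{opt}$ and the maximum difference $\delta$ of the data (Eiben, Ordyniak, Paesani, and Szeider, IJCAI 23). When exact learning is too slow, it is natural to select features first and build a tree on them afterwards. Eiben et al. showed that selecting a minimal support set can cost an exponential factor on binary data and an unbounded factor on large domains. This leaves open whether a better selection rule, or any other efficient algorithm, avoids such losses.

We determine the best size achievable in polynomial time for every fixed $\delta$: it is $\mathrm{opt}^{\Theta(\delta)}$, whatever the domain size. Selecting thresholds along with features gives size $O(\mathrm{opt}^{\delta})$. Our main result is that, unless NP has subexponential-time algorithms, size $\mathrm{opt}^{\lceil\delta/5\rceil-\varepsilon}$ is impossible even for binary data. One cannot even select $2^{\mathrm{opt}^c}$ features on which such a tree exists, for some $c>0$. If $\delta$ is part of the input, the loss becomes exponential: size $2^{(\mathrm{opt}+\delta)^c}$ is impossible. The proofs rest on a new exponential gap theorem for AND/OR graphs.

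## 1 Introduction

Small decision trees (DTs) are among the easiest classifiers to interpret, but finding a smallest one is NP-hard [Hyafil and Rivest, 1976]. We study the following form of the problem.

MINIMUM DECISION TREE SIZE (DTS): given a set $E$ of positive and negative examples over integer-valued features, find a DT with the fewest nodes that classifies all of them correctly. We write $\mathrm{opt}$ for this number of nodes.

Ordyniak and Szeider [2021] identified a structural parameter that helps. The *maximum difference* $\delta_{\max}$ is the largest number of features on which a positive and a negative example disagree, and it is small in many benchmark data sets. Eiben *et al.* [2023] proved that DTS is fixed-parameter tractable in $\mathrm{opt}+\delta_{\max}$ for arbitrary domains. Komusiewicz *et al.* [2023] gave a faster algorithm for small domains.

These algorithms are exponential in $\mathrm{opt}$, so larger trees call for approximation. Eiben *et al.* examined the most natural approach, which first restricts the data to a minimal *support set*, that is, a minimal set of features that tells the two classes apart. On binary data this allows size $2^{\mathrm{opt}}$, and an exponential loss does occur. On large domains the loss is unbounded. These results concern one way of selecting features. We ask what *any* polynomial-time algorithm can achieve when $\delta_{\max}$ is small.

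Our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, which follows from the Exponential Time Hypothesis [Impagliazzo and Paturi, 2001]. The main result is the following.

- *For all fixed $\delta$ and $\varepsilon>0$, no polynomial-time algorithm finds a DT of size $O(\mathrm{opt}^{\lceil\delta/5\rceil-\varepsilon})$ for binary data with $\delta_{\max}\le\delta$. For some $c>0$, none even finds $O(2^{\mathrm{opt}^c})$ features on which such a DT exists (Theorem 3).*

An optimal tree uses fewer than $\mathrm{opt}$ features. Yet a selection procedure that keeps exponentially many features can still miss every good tree. The exponent is tight up to a factor of five, also for large domains.

- *For arbitrary domains, one can find in polynomial time a DT of size at most $4(2\,\mathrm{opt})^{\delta_{\max}}$ that uses at most $\delta_{\max}\cdot\mathrm{opt}$ features (Theorem 11).*

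When $\delta_{\max}$ is allowed to grow, exponential loss turns out to be inherent in the problem.

- *For some $c>0$, no polynomial-time algorithm finds a DT of size $O(2^{(\mathrm{opt}+\delta_{\max}+\log\|E\|)^c})$, where $\|E\|$ is the input size (Theorem 4). For decision lists, an analogous bound holds already for $\delta_{\max}\le 6$ (Theorem 5).*

| task | achievable, any domain | not achievable, binary data |
|---|---|---|
| DT, fixed $\delta$ | size $\mathrm{opt}^{\delta}$ | size $\mathrm{opt}^{\lceil\delta/5\rceil-\varepsilon}$ |
| feature selection, fixed $\delta$ | $\delta\cdot\mathrm{opt}$ features that admit size $\mathrm{opt}^{\delta}$ | $2^{\mathrm{opt}^c}$ features that admit size $\mathrm{opt}^{\lceil\delta/5\rceil-\varepsilon}$ |
| DT, $\delta$ part of the input | size $2^{O(\delta\log\mathrm{opt})}$ | size $2^{(\mathrm{opt}+\delta)^c}$ |

Table 1: Polynomial-time guarantees for $\delta_{\max}\le\delta$, up to constant factors (Theorems 3, 4, and 11).

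Earlier hardness results do not bound the maximum difference. Hancock *et al.* [1996] excluded ratios $2^{\log^{1-\varepsilon}n}$ for DTs and decision lists. Alekhnovich *et al.* [2008] and Koch *et al.* [2023] proved hardness of proper learning by amplifying gaps for Set Cover, including parameterized ones [Lin, 2019], into superpolynomial gaps in tree size. Their examples disagree on a large share of all features. For bounded $\delta_{\max}$, the only lower bounds we know of are the constant factors that the reduction of Ordyniak and Szeider [2021] inherits from Hitting Set.

On the positive side, Ehrenfeucht and Haussler [1989] find a DT of size $p^{O(\log\mathrm{opt})}$ for $p$ binary features. Theorem 4 shows that no polynomial-time algorithm can replace $p$ by $\delta_{\max}+\log\|E\|$ in this bound. Theorem 5 shows that Haussler's [1988] approach to learning conjunctions among many irrelevant features, which finds a consistent hypothesis of nearly optimal length, cannot work for decision lists. It does not exclude other ways of learning them, for instance in the model of Blum [1992].

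Our main technical contribution is Theorem 6. It says that AND/OR graphs with a solution of size $s$ are hard to distinguish from those whose solutions all have size $2^{s^{\Omega(1)}}$. Such solutions are essentially derivations from Horn clauses, for which Alekhnovich *et al.* [2001] excluded ratios $2^{\log^{1-o(1)}n}$. We borrow three ideas. We encode an assignment one axis at a time, as in algebraic proof systems [Babai *et al.*, 1991]. We measure soundness by the number of values per position, as in minimum label cover [Dinur and Safra, 2004]. Finally, we use pseudorandom graphs to create a gap, as Umans [1999] did with dispersers. The new point is that the lossless expanders of Guruswami *et al.* [2009] make inconsistencies accumulate until there are exponentially more values than positions. The PCP theorem is not used.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2. SUBEXP is the class of problems solvable in time $2^{O(n^\gamma)}$ for every $\gamma>0$. A 3-CNF formula has *size* $N$ if the larger of its numbers of variables and clauses is $N$.

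### 2.1 Classification Instances

A *classification instance* (CI) $E$ consists of disjoint finite sets $E^+$ and $E^-$ of *positive* and *negative examples*. Each example maps a common finite set $\mathit{feat}(E)$ of *features* to $\mathbb Z$. The CI is *binary* if all values lie in $\{0,1\}$. Its encoding length is $\|E\|$. An *opposite pair* consists of a positive and a negative example, and $\delta_{\max}(E)$ is the largest number of features on which an opposite pair disagrees.

### 2.2 Decision Trees and Lists

A *DT* $T$ is a rooted binary tree whose leaves are labelled positive or negative. Each inner node has two children, a feature $f$, and an integer threshold $\lambda$. It sends $e$ to the left if $e(f)\le\lambda$ and to the right otherwise. We call $T$ a *DT for $E$* if each example reaches a leaf with its own label. The *size* of $T$ is its number of nodes, and $\mathit{feat}(T)$ is the set of features it uses.

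For $F\subseteq\mathit{feat}(E)$, let $\mathrm{opt}_F(E)$ be the minimum size of a DT $T$ for $E$ with $\mathit{feat}(T)\subseteq F$, or $\infty$ if there is none. Let $\mathrm{opt}(E)=\mathrm{opt}_{\mathit{feat}(E)}(E)$ and
$$\kappa(E)=\mathrm{opt}(E)+\delta_{\max}(E)+\log\|E\|.$$
We state the lower bounds in terms of $\kappa$. Since $\kappa\ge\mathrm{opt}$, they imply the versions given in the introduction.

A *decision list* [Rivest, 1987] of *length* $r$ is a sequence of $r$ rules, followed by a default label. Each rule has a condition $f=0$ or $f=1$ and a label. An example receives the label of the first rule whose condition it meets, and the default label if there is none. Such a list yields a DT of size $2r+1$.

### 2.3 AND/OR Graphs

An *AND/OR graph* is a directed acyclic graph with AND vertices and OR vertices, in which every arc joins vertices of different kinds. One AND vertex $\rho$ is designated as the *root*. The out-neighbours of a vertex are its *children*. The graph is *narrow* if every OR vertex has at most two children.

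A vertex set is *closed* if it contains all children of each of its AND vertices and at least one child of each of its OR vertices. A *solution* is a closed set that contains $\rho$.

**Observation 1.** *Every vertex set $W$ has a unique largest closed subset $Z$, which can be computed in polynomial time. An OR vertex in $W\setminus Z$ has no child in $Z$, and an AND vertex in $W\setminus Z$ has a child outside $Z$.*

*Proof.* Unions of closed sets are closed, so $Z$ exists. It is obtained from $W$ by repeatedly deleting a vertex that violates its condition. If the last sentence failed for some $v\in W\setminus Z$, then $Z\cup\{v\}$ would be closed. ∎

We use one external result, which is the case $h=2$ of the cited theorem.

**Lemma 2** ([Guruswami *et al.*, 2009, Theorem 3.3])**.** *Let $\mathbb F$ be a field with $q$ elements, let $g\in\mathbb F[Y]$ be irreducible of degree $n$, and let $b\ge1$ be an integer. For $y\in\mathbb F$ and $f\in\mathbb F[Y]$ of degree less than $n$, put*
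$$H_y(f)=\big((f^{2^i}\bmod g)(y)\big)_{i=0}^{b-1}\in\mathbb F^b.$$
*Then every set $S$ of at most $2^b$ such polynomials satisfies $\sum_{y\in\mathbb F}|H_y(S)|\ge(q-(n-1)b)\,|S|$.*

## 3 Hardness of Approximation

In this section we prove our three lower bounds.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For every integer $\delta\ge1$ and every $\varepsilon\in(0,1)$ there is $c>0$ such that neither of the following can be computed in time $2^{\kappa(E)^c}\|E\|^{O(1)}$ for all binary CIs $E$ with $\delta_{\max}(E)\le\delta$:*

*(a) a DT for $E$ of size $O(\kappa(E)^{\lceil\delta/5\rceil-\varepsilon})$;*

*(b) a set $F$ of $O(2^{\kappa(E)^c})$ features with $\mathrm{opt}_F(E)=O(\kappa(E)^{\lceil\delta/5\rceil-\varepsilon})$.*

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is $c>0$ such that no algorithm running in time $2^{\kappa(E)^c}\|E\|^{O(1)}$ computes a DT of size $O(2^{\kappa(E)^c})$ for every binary CI $E$.*

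**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is $c>0$ such that no polynomial-time algorithm does the following. Given a binary CI $E$ with $\delta_{\max}(E)\le6$ that is classified by a decision list of length $r$, it computes a decision list for $E$ of length $O(2^{(r+\log\|E\|)^c})$.*

All three rest on the following gap theorem, which we prove in Section 5.

**Theorem 6.** *For every $\gamma\in(0,1)$ there are an integer $\alpha\ge1$, a rational $\beta\in(0,\gamma]$, and an algorithm with the following property. Given a 3-CNF formula $\varphi$ of sufficiently large size $N$, it computes in time $2^{O(N^\gamma)}$ a narrow AND/OR graph $G$ such that:*

- *if $\varphi$ is satisfiable, then $G$ has a solution with at most $N^\alpha$ vertices;*
- *otherwise, every solution of $G$ has more than $2^{N^\beta}$ vertices.*

We will turn $G$ into a CI whose features are copies of its vertices. A solution of $G$ gives a short decision list. If a set of features contains no solution, then a DT on these features learns nothing about the label from the first $j$ ones that it finds in a suitable input. Each of these ones can sit in any of $m$ copies, and this forces $m^{j+1}$ leaves.

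### 3.1 From AND/OR Graphs to Classification Instances

Let $G$ be a narrow AND/OR graph with vertex set $V$ that has at least one solution. Let $j\ge0$ and $m\ge1$ be integers. We call a set $A\subseteq V$

- *positive* if $|A|\le3j+1$, $\rho\in A$, and $A$ contains all children of each of its OR vertices;
- *negative* if $|A|\le2j$ and $A$ contains at least one child of each of its AND vertices.

Note that the quantifiers are opposite to those in the definition of a closed set.

The binary CI $E=E(G,j,m)$ has the features $V\times[m]$. For $A\subseteq V$ and $\iota:V\to[m]$, let $e_{A,\iota}$ be the binary vector whose ones are exactly the features $(v,\iota(v))$ with $v\in A$. The positive examples are the vectors $e_{A,\iota}$ with $A$ positive, and the negative examples are those with $A$ negative. Counting ones gives
$$\delta_{\max}(E)\le5j+1\qquad\text{and}\qquad|E|\le(m|V|+1)^{3j+1}.\tag{1}$$
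The CI can be constructed in time polynomial in the second bound. The next lemma shows in particular that no vector receives both labels.

**Lemma 7.** *If $X$ is a solution of $G$, then a decision list of length $m|X|$ classifies $E$. Hence $\mathrm{opt}(E)\le2m|X|+1$.*

*Proof.* Order $X$ so that children precede their parents. For each $v\in X$ in this order, append the $m$ rules with conditions $(v,i)=1$, $i\in[m]$. Label them positive if $v$ is an AND vertex and negative otherwise. The default is negative. Thus $e_{A,\iota}$ is labelled positive exactly if $A\cap X\ne\emptyset$ and the first vertex $v$ of $A\cap X$ is an AND vertex.

Let $A$ be positive. Then $\rho\in A\cap X$, so $v$ exists. If $v$ were an OR vertex, it would have a child in $X$. This child also lies in $A$ and precedes $v$, a contradiction.

Let $A$ be negative, and suppose that $v$ exists. If $v$ were an AND vertex, it would have a child in $A$. This child also lies in $X$ and precedes $v$, again a contradiction. ∎

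For a set $F$ of features, let $W(F)$ be the set of vertices $v$ with $(v,i)\in F$ for some $i$. We call $F$ *deficient* if no subset of $W(F)$ is a solution. In the next three lemmas, $F$ is deficient and $Z$ is the largest closed subset of $W(F)$. In particular, $\rho\notin Z$.

**Lemma 8.** *Every $A\subseteq W(F)\setminus Z$ with $|A|\le j$ is contained in a positive set $A^+$ and in a negative set $A^-$ that are both disjoint from $Z$.*

*Proof.* To obtain $A^+$, add to $A$ the root and all children of the OR vertices of $A$. These are at most $2j+1$ vertices, since $G$ is narrow. They are all AND vertices, so $A^+$ is positive. None of them lies in $Z$, by Observation 1 and because $\rho\notin Z$.

To obtain $A^-$, add for each AND vertex of $A$ one child outside $Z$, which exists by Observation 1. These are at most $j$ vertices and they are all OR vertices, so $A^-$ is negative. ∎

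**Lemma 9.** *Every DT $T$ for $E$ with $\mathit{feat}(T)\subseteq F$ has at least $m^{j+1}$ leaves.*

*Proof.* We may assume that all thresholds are $0$, as any other test is constant on binary vectors and can be bypassed. For $\iota:V\to[m]$, let $x_\iota=e_{V\setminus Z,\iota}$. This vector need not be an example, but it follows a path from the root of $T$ to a leaf. Let $A$ be the set of vertices $v$ such that this path tests $(v,\iota(v))$ and finds the value $1$. Then $A\subseteq W(F)\setminus Z$.

Suppose that $|A|\le j$, and take $A^+$ and $A^-$ from Lemma 8. Since both contain $A$, the examples $e_{A^+,\iota}$ and $e_{A^-,\iota}$ have value $1$ wherever the path finds a $1$. Since both avoid $Z$, these examples have value $0$ wherever $x_\iota$ does. So a positive and a negative example reach the same leaf, which is impossible. Hence $|A|\ge j+1$.

Now choose $\iota'$ uniformly at random. If $x_{\iota'}$ reaches the same leaf as $x_\iota$, then $\iota'$ agrees with $\iota$ on $A$. This has probability at most $m^{-(j+1)}$. As $\iota$ was arbitrary, no leaf is reached with a larger probability, and the lemma follows. ∎

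**Lemma 10.** *If $j=1$ and $m=2$, then no decision list with features in $F$ classifies $E$.*

*Proof.* Call an example $e_{A,\iota}$ *free* if $A\cap Z=\emptyset$. No free example meets a condition $(v,i)=1$ with $v\in Z$. Consider the first rule that is not of this form, or the default if there is none. It suffices to show that it applies to a free example of each label.

If its condition is $(v,i)=1$, then $v\in W(F)\setminus Z$. Apply Lemma 8 to $\{v\}$ and choose $\iota(v)=i$. If its condition is $(v,i)=0$, take the positive set $\{\rho\}$ and the negative set $\emptyset$, and choose $\iota(v)\ne i$. The same two sets work for the default. ∎

### 3.2 Deriving the Lower Bounds

The three proofs share the following setup. Since $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is $\gamma\in(0,1/2)$ such that satisfiability of 3-CNF formulas of size $N$ cannot be decided in time $2^{O(N^{2\gamma})}$. Take $\alpha$ and $\beta$ from Theorem 6, and put $B=\lfloor N^\beta\rfloor$.

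Given $\varphi$ of sufficiently large size $N$, we compute $G$. If $G$ has no solution, which we can test by Observation 1, then $\varphi$ is unsatisfiable. Otherwise we construct $E=E(G,j,m)$ for some $j\le N^\gamma$ and $m=N^{O(1)}$ chosen below. By (1), this takes time $2^{O(N^{2\gamma})}$, and $\delta_{\max}(E)+\log\|E\|=o(N)$. If $\varphi$ is satisfiable, Lemma 7 therefore gives
$$\kappa(E)\le3mN^\alpha.\tag{2}$$

A *certificate* is a set of at most $2^B$ features that is not deficient. By Theorem 6, a certificate exists only if $\varphi$ is satisfiable. By Observation 1, it can be recognized in time $2^{O(N^\gamma)}$.

In each proof we show that the supposed algorithm yields a certificate within time $2^{O(N^{2\gamma})}$ whenever $\varphi$ is satisfiable. We can then run it for that long and accept exactly if it yields a certificate. This decides satisfiability and contradicts the choice of $\gamma$.

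*Proof of Theorem 3.* An algorithm for (a) gives one for (b), for any $c>0$, by returning the features of its tree. So it suffices to exclude (b). Put
$$j=\lceil\delta/5\rceil-1,\qquad p=\lceil(j+1)/\varepsilon\rceil,\qquad m=N^{\alpha p},\qquad c=\frac{\beta}{2\alpha(p+1)}.$$
Then $\delta_{\max}(E)\le5j+1\le\delta$.

Let $\varphi$ be satisfiable. By (2), we have $\kappa(E)\le3N^{\alpha(p+1)}$, and so $\kappa(E)^c=O(N^{\beta/2})$. The algorithm thus stops within time $2^{O(N^{2\gamma})}$ and returns a set $F$ with $|F|\le2^B$. Our choice of $p$ ensures that $(p+1)(j+1-\varepsilon)<p(j+1)$. For large $N$ this gives
$$\mathrm{opt}_F(E)=O\big(N^{\alpha(p+1)(j+1-\varepsilon)}\big)<m^{j+1}.$$
By Lemma 9, $F$ is not deficient, so it is a certificate. ∎

*Proof of Theorem 4.* Put $j=B$, $m=2$, and $c=\beta/(2\alpha)$. If $\varphi$ is satisfiable, then $\kappa(E)^c=O(N^{\beta/2})$ by (2). So the algorithm stops in time and returns a DT $T$ of size at most $2^B<m^{j+1}$. By Lemma 9, $\mathit{feat}(T)$ is a certificate. ∎

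*Proof of Theorem 5.* Put $j=1$, $m=2$, and $c=\beta/(2\alpha)$, so that $\delta_{\max}(E)\le6$. If $\varphi$ is satisfiable, Lemma 7 gives a decision list of length at most $2N^\alpha$. The algorithm then returns one of length $2^{O(N^{\beta/2})}\le2^B$. By Lemma 10, its features form a certificate. ∎

## 4 Approximation Using Separating Cuts

We now show that the exponent in Theorem 3 has the right order, for every domain size. Support sets fail on large domains because one feature may need arbitrarily many thresholds [Eiben *et al.*, 2023, Theorem 18 of the full version]. The remedy is to count thresholds.

**Theorem 11.** *Given a CI $E$ with $\delta=\delta_{\max}(E)\ge1$, one can compute in time $\|E\|^{O(1)}$ a DT for $E$ that has size at most $4(2\,\mathrm{opt}(E))^\delta$ and uses at most $\delta\cdot\mathrm{opt}(E)$ features.*

Write $\mathrm{opt}(E)=2t+1$, where $t\ge1$ is the number of inner nodes of an optimal DT. A *cut* is a pair $(f,\lambda)$, where $\lambda$ is a value that $f$ takes in $E$. It *separates* $e$ and $e'$ if exactly one of $e(f)$ and $e'(f)$ is at most $\lambda$.

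The next lemma uses the standard rounding for stabbing and separation problems [Gaur *et al.*, 2002; Călinescu *et al.*, 2005], with $\delta$ in place of the dimension.

**Lemma 12.** *One can compute in polynomial time a set $K$ of at most $\delta t$ cuts such that every opposite pair is separated by a cut in $K$.*

*Proof.* By linear programming, find nonnegative weights on the cuts, of minimum total weight, such that the cuts separating any opposite pair have weight at least $1$. The tests of an optimal DT give a feasible choice, so the total weight is at most $t$.

Let $\lambda_1<\lambda_2<\cdots$ be the values of a feature $f$. Let $S_i$ be the total weight of $(f,\lambda_1),\dots,(f,\lambda_i)$, with $S_0=0$. Put $(f,\lambda_i)$ into $K$ if $\lfloor\delta S_i\rfloor>\lfloor\delta S_{i-1}\rfloor$. Summing over all features gives $|K|\le\delta t$.

An opposite pair disagrees on at most $\delta$ features. For one of them, the cuts separating the pair have weight at least $1/\delta$. These cuts are consecutive, so $\lfloor\delta S_i\rfloor$ increases at one of them. ∎

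*Proof of Theorem 11.* Take $K$ from Lemma 12 and build a DT from the top down. As long as an opposite pair reaches some leaf, split that leaf by a cut in $K$ that separates the pair. This takes polynomial time and gives a DT for $E$ with at most $\delta t$ features, in which every leaf is reached by an example.

If $K$ has $k_f$ cuts on feature $f$, they divide $\mathbb Z$ into $k_f+1$ intervals. The *type* of an example records its interval for each feature. Examples of the same type reach the same leaf.

Fix a negative example. The type of any positive example arises from the type of this example by at most $\delta$ changes. Each change is a choice of a feature and a different interval, and there are $\sum_fk_f\le\delta t$ such choices. The positive examples therefore have at most $\sum_{i\le\delta}\binom{\delta t}{i}\le(3t)^\delta$ types. The same holds for the negative examples. So the DT has at most $2(3t)^\delta$ leaves and size at most $4(3t)^\delta\le4(2\,\mathrm{opt}(E))^\delta$. ∎

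## 5 Proof of Theorem 6

Think of the OR vertices as moves of a prover who claims that $\varphi$ is satisfiable, and of the AND vertices as challenges. A round starts with a short linear fingerprint of an assignment. The prover is challenged with a clause and names values that satisfy it. One of these values is then merged with the old fingerprint into a new one.

An honest prover has one value for each position in this game, so the branches keep merging and the solution stays small. If $\varphi$ is unsatisfiable, then for each fingerprint the prover must give both values to some variable. Merging loses almost none of this variety, so the number of fingerprints grows geometrically from round to round.

We use the following parameters:
$$k=\lceil3/\gamma\rceil,\qquad n=\lceil N^{1/k}\rceil,\qquad b=\lceil n^{1/k}\rceil,\qquad R=2Nb.$$
Let $q$ be the smallest power of two that is at least $N^3$, and let $\ell=b\log q$. Then $b\ge N^{1/k^2}$ and $n\ell^k=O(N^{2/k}\log^kN)$. We assume that $N$ is large enough that
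$$N\ge4k\qquad\text{and}\qquad2n\ell^k+3\le N^\gamma\le N.\tag{3}$$

### 5.1 Hashing Sets of Matrices

Let $\mathbb F$ be the field with $q$ elements. An irreducible polynomial $g$ of degree $n$ can be found by exhaustive search in time $q^{O(n)}=2^{O(N^\gamma)}$. Identify $\mathbb F_2^n$ with the polynomials of degree less than $n$ that have coefficients in $\mathbb F_2$, and identify $\mathbb F^b$ with the vector space $\mathbb F_2^\ell$.

Squaring is additive in characteristic two. Hence the maps $H_y$ of Lemma 2 are $\mathbb F_2$-linear, as Cheraghchi [2009] observed. We regard them as $\ell\times n$ matrices over $\mathbb F_2$. We will need to apply one such matrix to many vectors at once.

**Lemma 13.** *For every set $L\subseteq\mathbb F_2^{n\times w}$ of at most $2^b$ matrices there is $y\in\mathbb F$ with*
$$|\{H_yM: M\in L\}|\ge(1-wnb/q)\,|L|.$$

*Proof.* Fix a column index. Let $u_1,\dots,u_h$ be the distinct vectors that occur in this column in the matrices of $L$. Order them so that their multiplicities satisfy $\mu_1\ge\dots\ge\mu_h$, and put $\mu_{h+1}=0$. Call $u_i$ *$y$-bad* for this column if $H_yu_i=H_yu_{i'}$ for some $i'<i$. Let $d_i$ be the number of $y$ for which $u_i$ is $y$-bad.

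Exactly $i-|H_y(\{u_1,\dots,u_i\})|$ of the vectors $u_1,\dots,u_i$ are $y$-bad. Summing over $y$ and applying Lemma 2 gives $d_1+\dots+d_i\le nb\,i$. Therefore
$$\sum_{i=1}^h\mu_id_i=\sum_{i=1}^h(\mu_i-\mu_{i+1})(d_1+\dots+d_i)\le nb\sum_{i=1}^h(\mu_i-\mu_{i+1})\,i=nb\,|L|.$$
The left side counts the pairs $(M,y)$ for which the fixed column of $M$ is $y$-bad. Summing over the $w$ columns and averaging, we find a $y$ for which at most $wnb|L|/q$ matrices have a $y$-bad column.

The map $M\mapsto H_yM$ is injective on the remaining matrices. Indeed, two of them differ in some column, and if these two vectors had the same image, the later one would be $y$-bad. ∎

### 5.2 The Graph

Identify the variables occurring in $\varphi$ with a nonempty set $I\subseteq[n]^k$. An assignment is then an $n\times\dots\times n$ array $x$ over $\mathbb F_2$ with $k$ axes, which is zero outside $I$.

A *fibre* along axis $t$ of an array is a vector obtained by fixing all other indices. For a matrix $M$, let $M\circ_ta$ be the array obtained by multiplying each fibre of $a$ along axis $t$ by $M$. Operations on different axes commute. We write $(M_1,\dots,M_k)x$ for the result of applying $M_t$ along axis $t$ for every $t\in[k]$.

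Let $P_i$ be the $1\times n$ matrix that selects coordinate $i$. Then $(P_{i_1},\dots,P_{i_k})x$ is the value of the variable $\mathbf i=(i_1,\dots,i_k)$. For $\mathbf y\in\mathbb F^k$, we call $H_{\mathbf y}x=(H_{y_1},\dots,H_{y_k})x$ a *fingerprint* of $x$. We write $\mathbf y[t\to z]$ for $\mathbf y$ with its $t$-th entry replaced by $z$.

We first define an AND/OR graph $G_0$ that is not narrow. All but two of its vertices are pairs of a *position* and a *value*, as listed in Table 2. Here $\mathbf y\in\mathbb F^k$, $\mathbf i\in I$, $C$ is a clause, and $0\le r<R$. Start positions also exist for $r=R$. The letter $a$ always denotes an array all of whose $k$ axes have length $\ell$.

| position | kind | values |
|---|---|---|
| $\mathsf{start}(r,\mathbf y)$ | AND | $a$ |
| $\mathsf{clause}(r,\mathbf y,C)$ | OR | $a$ |
| $\mathsf{answer}(r,\mathbf y,C)$ | AND | $(a,\tau)$, where $\tau$ assigns the variables of $C$ and satisfies $C$ |
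| $\mathsf{pair}(r,\mathbf y,\mathbf i,t)$, $0\le t\le k$ | OR | $(a,a')$, where the first $t$ axes of $a'$ have length $\ell$ and the others have length $1$ |
| $\mathsf{open}(r,\mathbf y,\mathbf i,t)$, $t\in[k]$ | AND | $(u,u')$, shaped as for $\mathsf{pair}(r,\mathbf y,\mathbf i,t)$, except that axis $t$ has length $n$ in both arrays |

Table 2: The positions of $G_0$ and their values.

The other two vertices are the root and its only child. This child is an OR vertex whose children are the vertices $(\mathsf{start}(0,\mathbf 0),a)$ for all $a$. The remaining arcs are as follows.

1. For $r<R$, the children of $(\mathsf{start}(r,\mathbf y),a)$ are $(\mathsf{clause}(r,\mathbf y,C),a)$ for all clauses $C$. For $r=R$ there are no children.
2. The children of $(\mathsf{clause}(r,\mathbf y,C),a)$ are $(\mathsf{answer}(r,\mathbf y,C),(a,\tau))$ for all $\tau$ that satisfy $C$.
3. The children of $(\mathsf{answer}(r,\mathbf y,C),(a,\tau))$ are $(\mathsf{pair}(r,\mathbf y,\mathbf i,0),(a,\tau(\mathbf i)))$ for all variables $\mathbf i$ of $C$.
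4. For $t\in[k]$, the children of $(\mathsf{pair}(r,\mathbf y,\mathbf i,t-1),(a,a'))$ are $(\mathsf{open}(r,\mathbf y,\mathbf i,t),(u,u'))$ for all $u,u'$ with $H_{y_t}\circ_tu=a$ and $P_{i_t}\circ_tu'=a'$.
5. The children of $(\mathsf{open}(r,\mathbf y,\mathbf i,t),(u,u'))$ are $(\mathsf{pair}(r,\mathbf y[t\to z],\mathbf i,t),(H_z\circ_tu,\,H_z\circ_tu'))$ for all $z\in\mathbb F$.
6. The vertex $(\mathsf{pair}(r,\mathbf y,\mathbf i,k),(a,a'))$ has the single child $(\mathsf{start}(r+1,\mathbf y),a)$ if $a=a'$, and no child otherwise.

Every arc joins vertices of different kinds and leads to a later stage of the same round or to the next round. So $G_0$ is an AND/OR graph. It has $O(Rq^kN)=O(N^{3k+3})$ positions, and by (3) each value has at most $N^\gamma$ bits. Hence $G_0$ can be constructed in time $2^{O(N^\gamma)}$.

### 5.3 The Size of Solutions

**Lemma 14.** *If $\varphi$ is satisfiable, then $G_0$ has a solution with $O(N^{3k+3})$ vertices.*

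*Proof.* Let $x$ be a satisfying assignment. Take the root, its child, and the following single value at each position.

- At $\mathsf{start}(r,\mathbf y)$ and $\mathsf{clause}(r,\mathbf y,C)$, take $H_{\mathbf y}x$.
- At $\mathsf{answer}(r,\mathbf y,C)$, take $H_{\mathbf y}x$ together with the restriction of $x$ to $C$.
- At $\mathsf{pair}(r,\mathbf y,\mathbf i,t)$, take
$$\big((H_{y_1},\dots,H_{y_k})x,\ (H_{y_1},\dots,H_{y_t},P_{i_{t+1}},\dots,P_{i_k})x\big).$$
- At $\mathsf{open}(r,\mathbf y,\mathbf i,t)$, take the same pair, but with the identity in place of the $t$-th matrix in both components.

The conditions for the root, its child, and the arcs in items 1–3 hold because $x$ satisfies every clause. Those for items 4 and 5 hold because operations on different axes commute. The condition for item 6 holds because both components equal $H_{\mathbf y}x$ when $t=k$. ∎

**Lemma 15.** *If $\varphi$ is unsatisfiable, then every solution of $G_0$ has more than $2^b$ vertices.*

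*Proof.* Suppose that $X$ is a solution with $|X|\le2^b$. For a position $\pi$, let $L(\pi)$ be the set of values that occur with $\pi$ in $X$. Each such set has at most $2^b$ elements.

**Claim 16.** *For all $r<R$ and $\mathbf y$ there is $\mathbf i\in I$ with*
$$|L(\mathsf{pair}(r,\mathbf y,\mathbf i,0))|\ge(1+1/N)\,|L(\mathsf{start}(r,\mathbf y))|.$$

*Proof.* Let $a\in L(\mathsf{start}(r,\mathbf y))$. By items 1–3, each clause $C$ has a satisfying assignment $\tau_C$ such that $(a,\tau_C(\mathbf i))\in L(\mathsf{pair}(r,\mathbf y,\mathbf i,0))$ for all variables $\mathbf i$ of $C$. Every variable occurs in a clause. So for each $\mathbf i\in I$, this set contains a value with first component $a$.

Since $\varphi$ is unsatisfiable, two of the assignments $\tau_C$ disagree on some variable. For this variable, the set contains both $(a,0)$ and $(a,1)$. Summing over $a$ gives
$$\sum_{\mathbf i\in I}|L(\mathsf{pair}(r,\mathbf y,\mathbf i,0))|\ge(|I|+1)\,|L(\mathsf{start}(r,\mathbf y))|.$$
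The claim follows by averaging, as $|I|\le N$. ∎

**Claim 17.** *For all $r<R$, $\mathbf y$, $\mathbf i$, and $t\in[k]$ there is $z\in\mathbb F$ with*
$$|L(\mathsf{pair}(r,\mathbf y[t\to z],\mathbf i,t))|\ge(1-N^{-2})\,|L(\mathsf{pair}(r,\mathbf y,\mathbf i,t-1))|.$$

*Proof.* Let $L=L(\mathsf{open}(r,\mathbf y,\mathbf i,t))$. By item 4, every value in $L(\mathsf{pair}(r,\mathbf y,\mathbf i,t-1))$ is the image of a value in $L$ under the fixed map $(u,u')\mapsto(H_{y_t}\circ_tu,\,P_{i_t}\circ_tu')$. Hence $|L|\ge|L(\mathsf{pair}(r,\mathbf y,\mathbf i,t-1))|$.

Regard each $(u,u')\in L$ as the matrix whose columns are the fibres of $u$ and $u'$ along axis $t$. It has $n$ rows and $w\le2\ell^{k-1}$ columns. By item 5, for every $z$, the image of $L$ under multiplication by $H_z$ is contained in $L(\mathsf{pair}(r,\mathbf y[t\to z],\mathbf i,t))$. By (3), we have $wnb/q\le2n\ell^k/N^3\le N^{-2}$. Lemma 13 now provides the required $z$. ∎

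Fix $r<R$ and $\mathbf y$. Apply Claim 16, and then Claim 17 for $t=1,\dots,k$, updating the vector $\mathbf y$ each time. We arrive at a position $\mathsf{pair}(r,\mathbf y',\mathbf i,k)$. Every OR vertex in $X$ has a child in $X$. So by item 6, each value at this position has the form $(a,a)$ with $a\in L(\mathsf{start}(r+1,\mathbf y'))$. Since $N\ge4k$, we have
$$\Big(1+\frac1N\Big)\Big(1-\frac1{N^2}\Big)^k\ge\Big(1+\frac1N\Big)\Big(1-\frac k{N^2}\Big)\ge1+\frac1{2N},$$
and therefore
$$|L(\mathsf{start}(r+1,\mathbf y'))|\ge\Big(1+\frac1{2N}\Big)\,|L(\mathsf{start}(r,\mathbf y))|.$$
The set $L(\mathsf{start}(0,\mathbf 0))$ is nonempty because $X$ contains the root. After $R=2Nb$ rounds, some position thus has at least $(1+\frac1{2N})^{2Nb}>2^b$ values. This contradicts $|X|\le2^b$. ∎

It remains to make the graph narrow.

*Proof of Theorem 6.* For each OR vertex $v$ of $G_0$ with more than two children, replace its outgoing arcs by a balanced binary tree. This tree is rooted at $v$, its other inner vertices are new OR vertices, and its leaves are the old children. Then subdivide every arc between two OR vertices by a new AND vertex. The resulting AND/OR graph $G$ is narrow and can be computed in time $2^{O(N^\gamma)}$.

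A solution of $G_0$ extends to a solution of $G$ by adding, for each of its OR vertices, one path of length $O(N^\gamma)$. If $\varphi$ is satisfiable, Lemma 14 thus gives a solution with $O(N^{3k+4})$ vertices. Conversely, the vertices of $G_0$ in a solution of $G$ form a solution of $G_0$. If $\varphi$ is unsatisfiable, Lemma 15 thus shows that every solution has more than $2^b$ vertices. The theorem follows with $\alpha=3k+5$ and $\beta=1/k^2$. ∎

## 6 Conclusion

The maximum difference governs the approximability of DTS as well as its parameterized complexity. For fixed $\delta$, the best size attainable in polynomial time is $\mathrm{opt}^{\Theta(\delta)}$, for binary and for unbounded domains. A linear number of selected features attains this order, and $2^{\mathrm{opt}^c}$ features do not improve it. The poor worst-case behaviour that Eiben *et al.* [2023] found for support sets therefore cannot be cured by a cleverer efficient selection rule.

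Several questions remain. We have placed the optimal exponent between $\lceil\delta/5\rceil$ and $\delta$ but have not determined it, and we have not optimized the constants $c$. We have not proved the polynomial-time case of Theorem 3(a) under the weaker assumption $\mathrm P\ne\mathrm{NP}$. Finally, our lower bounds concern trees that classify every example correctly, and it would be interesting to know what remains of them when a small fraction of errors is allowed.
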